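# The Convex Geometry of Sparse Parity: ReLU Networks Converge to an Explicit Max-Margin Circuit

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the max-margin problem of two-layer ReLU networks on $k$-sparse parity, for every $k\ge2$ and every input dimension $d$. For general $k$, an exact solution was known for the monomial activation $t^k$, while for ReLU only the order of the margin was known. With $K=2\lceil k/2\rceil$, we show that the maximum margin is $\binom{K-2}{K/2-1}/(2^{K-1}\sqrt K)$, and we describe all optimal networks. Their neurons are sign vectors that ignore the irrelevant bits, they have at least $2^{k-2}$ neurons, and their predictor is unique exactly when $k$ is even. The proof verifies feasibility in the dual convex program by the Littlewood–Offord–Erdős inequality. The same networks are the only optimal ones on a random sample of size $O(k2^k+k^4d\log k)$. Finally, on the full dataset, unregularized gradient descent from Gaussian initialization reaches the maximum margin with probability tending to one as the width grows.

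## 1 Introduction

Trained neural networks often implement highly structured solutions, but there are few tasks for which this structure can be derived. Sparse parity is a standard test case. The label is the product of $k$ unknown bits among $d$, and networks trained on it are observed to discard the other bits and settle into a circuit [1, 2].

This raises a basic question: which circuit does a ReLU network choose? Once a homogeneous network $f_\theta$ fits a training set $\mathcal Z$, gradient flow on the logistic loss converges in direction to a KKT point of the following problem [3, 4]:
$$
\min_\theta\ \tfrac12\|\theta\|_2^2\quad\text{s.t.}\quad y(x)f_\theta(x)\ge1,\ \ x\in\mathcal Z. \tag{1}
$$
Morwani et al. [5] proposed to explain learned features by solving (1) exactly. They did so for parity with the activation $t^k$, for which the correlation of a neuron with the label is a single monomial in its weights. For ReLU this correlation is piecewise linear, with exponentially many pieces. Ardeshir, Hsu and Sanford [6] determined the least norm of a ReLU network for parity up to constant factors. To our knowledge, the optimal value, the optimal networks, and whether training finds them have remained open for general $k$.

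Convex duality offers a way to address all three questions. For ReLU networks, (1) has a convex dual [7]. Wang and Pilanci [8] showed that a KKT point is globally optimal when its multiplier is feasible for this dual, and that neurons move toward the extreme points of the dual constraint. They verified feasibility for orthogonal separable data. Their proof uses the observation that changing a neuron's activation on samples of the opposite label is harmless.

We apply this approach to parity, which is not even linearly separable. We prove that the uniform multiplier is dual feasible and find all of its extreme points. At each of them, every sample on the neuron's hyperplane has the opposite label. This sign structure makes the certificate survive subsampling, and it keeps gradient descent near the optimal set once it arrives there.

### 1.1 Related Work

The closest works are [5] and [6]. Both bound the correlation of one neuron with parity under uniform weights, and both build networks by averaging over sign patterns. We use these two devices as well. For $k=2$, Wei et al. [9] use a four-neuron network to separate max-margin networks from kernels. Telgarsky [10] gives the margin lower bound $1/\sqrt8$ for $k=2$ and analyzes a modified flow whose neurons cannot rotate. Glasgow [11] proves that SGD learns this case. Barak et al. [1] give learning guarantees for general $k$, without identifying the limit of training.

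KKT points of (1) need not be optimal [12], and solving (1) is NP-hard on general data [13]. Chizat and Bach [14] prove global optimality at infinite width under regularity and convergence assumptions that do not cover ReLU on a finite dataset. Finite-width results are available for orthogonal separable data [8, 15], and for symmetric linearly separable data with leaky ReLU [16]. Our analysis of the dynamics borrows the use of data symmetries from [16, 17], a logarithmic potential over groups of neurons from [10], and the balancedness invariant from [18].

## 2 Preliminaries

### 2.1 Problem setting

Let $D=d+1$ and $\mathcal X=\{1\}\times\{\pm1\}^d\subset\mathbb R^D$. Coordinates are indexed by $0,\dots,d$, and coordinate $0$ supplies the bias. Fix $S\subseteq\{1,\dots,d\}$ with $|S|=k\ge2$, and let $y(x)=\prod_{i\in S}x_i$. A network with neurons $\vartheta_j=(a_j,w_j)\in\mathbb R\times\mathbb R^D$ has output, cost and normalized margin
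$$
f_\theta(x)=\sum_{j=1}^m a_j(w_j^\top x)_+,\qquad R(\theta)=\tfrac12\|\theta\|_2^2,\qquad \bar\gamma(\theta)=\min_{x\in\mathcal X}\frac{y(x)f_\theta(x)}{R(\theta)} .
$$
Write $\mathbb E_x$ for the uniform average over $\mathcal X$, and let $\ell(q)=\log(1+e^{-q})$. Gradient descent is
$$
\theta_{t+1}=\theta_t-\eta\nabla_\theta\,\mathbb E_x\,\ell\big(y(x)f_{\theta_t}(x)\big),
$$
where the derivative of ReLU at zero is taken to be zero.

### 2.2 Outline of our contributions

Let $T=S$ if $k$ is even and $T=S\cup\{0\}$ if $k$ is odd, so that $K=|T|$ is even. Put $\chi(z)=\prod_{i\in T}z_i$, which equals $y$ on $\mathcal X$, and define
$$
B=2^{2-K}\binom{K-2}{K/2-1},\qquad \gamma=\frac{B}{2\sqrt K}\sim\frac1{\sqrt{2\pi}\,k}. \tag{2}
$$
For $\sigma\in\{\pm1\}^T$, let $u_\sigma\in\mathbb R^D$ equal $\sigma/\sqrt K$ on $T$ and zero elsewhere. Let $\mathcal U$ be the set of these unit vectors, and put
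$$
s_\sigma=(-1)^{K/2-1}\chi(\sigma),\qquad f^*(x)=\frac1{2^K\gamma}\sum_\sigma s_\sigma(u_\sigma^\top x)_+ .
$$

We call $\theta$ a *sign network* if each nonzero neuron is a positive multiple of some $(s_\sigma,u_\sigma)$. Its mass $\rho_\sigma$ is the sum of $a_j^2$ over the neurons on that ray, and we set $\omega=\sum_\sigma s_\sigma\rho_\sigma\sigma\in\mathbb R^T$. For independent uniform signs $z_i$, let
$$
\psi_j=\mathbb E\big[z_1\cdots z_j\,|z_1+\dots+z_K|\big].
$$

**Theorem 1.** *Let $\mathcal Z=\mathcal X$ and $m\ge2^K$. The optimal value of (1) is $1/\gamma$, so the maximum normalized margin is $\gamma$.*

*(a) For even $k$, the minimizers are exactly the sign networks with*
$$
\omega=0,\qquad \rho_\sigma+\rho_{-\sigma}=2^{1-K}/\gamma\quad\text{for all }\sigma. \tag{3}
$$
*All of them compute $f^*$ on $\mathbb R^D$. The least number of nonzero neurons in a minimizer is $2^{k-1}$ for $k\ge4$, and $4$ for $k=2$.*

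*(b) For odd $k$, the minimizers are exactly the sign networks with*
$$
\rho_\sigma+\rho_{-\sigma}=2^{1-K}\Big[\frac1\gamma-s_\sigma\Big(\frac{\omega_0}{\psi_0}+\frac{\sigma_0}{\psi_2}\sum_{i\in S}\omega_i\sigma_i\Big)\Big]\quad\text{for all }\sigma. \tag{4}
$$
*Every sufficiently small $\omega$ occurs, and different $\omega$ give different predictors on $\{1\}\times\mathbb R^d$. Every minimizer has at least $2^{k-2}$ nonzero neurons.*

The same argument applies when the biases are not penalized.

**Corollary 1.** *Let $1\le r\le\infty$. Consider the functions $\sum_ja_j(w_j^\top x+b_j)_++v^\top x+b$ on $\mathbb R^d$ that equal $y$ on $\{\pm1\}^d$. The least value of $\sum_j|a_j|\|w_j\|_r$ is $2k^{1/r}/B$.*

For $r=2$ this is the exact value of the $\mathcal R$-norm problem whose order was found in [6]. Next, we show that a sample of size linear in $d$ already determines the optimal set.

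**Theorem 2.** *There are absolute constants $C,c>0$ with the following property. Let $\mathcal Z$ consist of $n$ independent uniform points of $\mathcal X$, and let $\delta\in(0,1)$. If*
$$
n\ge C\,(k2^k+k^4d\log k)\log(2/\delta),
$$
*then with probability at least $1-\delta$, for every $m\ge2^K$, problem (1) has the same minimizers on $\mathcal Z$ as on $\mathcal X$. This conclusion always fails if $n<2^{k-2}$. It fails with probability at least $1-2e^{-cd}$ if $n\le cd$.*

Our last result shows that training finds these networks without explicit regularization.

**Theorem 3.** *Fix any $c_a,c_w>0$ and a step size $0<\eta\le\gamma^3/D$. Initialize independently with $a_j\sim N(0,c_a^2/m)$ and $w_j\sim N(0,c_w^2I/m)$. With probability tending to one as $m\to\infty$, gradient descent satisfies*
$$
\lim_{t\to\infty}R(\theta_t)=\infty,\qquad\lim_{t\to\infty}\bar\gamma(\theta_t)=\gamma .
$$
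*On this event, every limit point of $\theta_t/\sqrt{\gamma R(\theta_t)}$ is one of the minimizers in Theorem 1. For even $k$, the function $f_{\theta_t}/(\gamma R(\theta_t))$ converges to $f^*$ locally uniformly.*

The limit in time is taken at a fixed finite width. The initialization scales $c_a,c_w$ need not be small.

### 2.3 Convex Geometry of the Parity Circuit

Let $X$ be the matrix whose rows are the points of $\mathcal X$. As in [8], consider the rectified ellipsoid $\mathcal Q=\{(Xu)_+:\|u\|_2\le1\}$. We will see that the points of $\mathcal Q\cup-\mathcal Q$ furthest in the direction of the label vector $y$ are $s_\sigma(Xu_\sigma)_+$. Their average is $\gamma y$. Thus the ray through $y$ leaves the convex hull of $\mathcal Q\cup-\mathcal Q$ through a face orthogonal to $y$. The dual direction that drives the start of training is therefore also the optimal one.

For example, let $k=3$ and $\Sigma=\sum_{i\in S}x_i$, so that $\gamma=1/8$. Besides $f^*$, the optimal predictors include
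$$
-\tfrac12(\Sigma+1)_+-\tfrac32(-\Sigma-1)_++\tfrac32(\Sigma-1)_++\tfrac12(1-\Sigma)_+ ,
$$
whose cost after balancing is $8$.

## 3 Convex max-margin problem

For a probability vector $p$ on $\mathcal X$, define
$$
g_p(w)=\sum_xp(x)y(x)\,\mathbb I(w^\top x>0)\,x,\qquad h_p(w)=g_p(w)^\top w=\sum_xp(x)y(x)(w^\top x)_+ .
$$
We write $g,h$ when $p$ is uniform on $\mathcal X$. After normalizing the multiplier to have sum one, the dual program of [7, 8] minimizes
$$
\Gamma(p)=\max_{\|u\|_2=1}|h_p(u)|
$$
over $p$ supported on $\mathcal Z$. We use its optimality criterion in the following form.

**Proposition 1.** *Suppose that $p$ has support $\mathcal Z$. Every feasible point of (1) satisfies $\Gamma(p)R(\theta)\ge1$. Equality holds if and only if $f_\theta=y$ on $\mathcal Z$ and every neuron satisfies $|a_j|=\|w_j\|_2$ and $a_jh_p(w_j)=\Gamma(p)a_j^2$.*

The next proposition supplies the primal candidate and its sign structure.

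**Proposition 2.** *We have $h(u_\sigma)=s_\sigma\gamma$ for all $\sigma$, and $f^*=y$ on $\mathcal X$. If $z\in\{\pm1\}^D$ and $u_\sigma^\top z=0$, then $\chi(z)=-s_\sigma$. Otherwise $|u_\sigma^\top z|\ge2/\sqrt K$.*

## 4 Dual feasibility of the uniform multiplier

It remains to rule out every other neuron. The main step bounds a neuron's correlation with parity by its smallest relevant weight.

**Lemma 1.** *Let $N\ge2$, and let $z$ be uniform on $\{\pm1\}^N$. For all $w\in\mathbb R^N$ and $b\in\mathbb R$,*
$$
\Big|\mathbb E\big[z_1\cdots z_N\,|w^\top z+b|\big]\Big|\le B_N\min_i|w_i|,\qquad B_N=2^{2-N}\binom{N-2}{\lfloor N/2\rfloor-1}.
$$

Together with the sign structure, this shows that the dual slack grows linearly with the distance from $\mathcal U$, at a rate independent of $d$.

**Proposition 3.** *Every unit vector $u$ satisfies*
$$
|h(u)|\le\gamma-\tfrac14\gamma^2\operatorname{dist}(u,\mathcal U). \tag{5}
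$$

Linear growth absorbs sampling error without moving the extreme points.

**Proposition 4.** *Let $n=\lceil C(k2^k+k^4d\log k)\rceil$ for a sufficiently large absolute constant $C$. With probability at least $1/2$, the sample $\mathcal Z$ contains every pattern $x_S\in\{\pm1\}^S$, and there is a probability vector $p$ with support $\mathcal Z$ such that*
$$
h_p(u_\sigma)=s_\sigma\gamma\ \text{ for all }\sigma,\qquad|h_p(u)|\le\gamma-\tfrac18\gamma^2\operatorname{dist}(u,\mathcal U)\ \text{ for all unit }u.
$$

## 5 Gradient descent dynamics of logistic loss

Let $q_t(x)=y(x)f_{\theta_t}(x)$ and $\epsilon_t=\eta\,\mathbb E_x|\ell'(q_t(x))|$. Let $p_t$ be the probability vector proportional to $|\ell'(q_t)|$. With $(\epsilon,p)=(\epsilon_t,p_t)$, each neuron takes the step
$$
a^+=a+\epsilon h_p(w),\qquad w^+=w+\epsilon a\,g_p(w). \tag{6}
$$

We compare the network with a random *decoupled neuron* $\bar\vartheta_t=(\bar a_t,\bar w_t)$. It starts from $N(0,c_a^2)\otimes N(0,c_w^2I)$. It follows (6) with uniform $p$ and the deterministic steps
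$$
\bar\epsilon_t=\eta|\ell'(Q_t)|,\qquad Q_t=\mathbb E[\bar a_th(\bar w_t)].
$$

**Lemma 2.** *Let $\eta\le1$ and fix $t$. The law of $\bar\vartheta_t$ has a density. It is invariant under $(a,w)\mapsto(\chi(\tau)a,\tau\odot w)$ for every $\tau\in\{\pm1\}^D$, where $\odot$ is the entrywise product. If $\bar\vartheta_{j,t}$ is the decoupled neuron started at $\sqrt m\,\vartheta_{j,0}$, then as $m\to\infty$,*
$$
\frac1m\sum_{j=1}^m\big\|\sqrt m\,\vartheta_{j,t}-\bar\vartheta_{j,t}\big\|_2^2\to0\quad\text{in probability.}
$$

Given $\sigma$, we describe a neuron with $\beta=u_\sigma^\top w>0$ by the coordinates
$$
w=\beta(u_\sigma+\nu),\quad\nu\perp u_\sigma,\qquad a=s_\sigma\alpha\beta .
$$
Let $\mathcal C_\sigma(\delta)$ be the open cone on which $\beta>0$ and $(\alpha-1)^2+\|\nu\|_2^2<\delta^2$. A network is *$\delta$-aligned* if
$$
R>1/\delta,\qquad\sum_{j:\,\vartheta_j\in\mathcal C_\sigma(\delta)}(u_\sigma^\top w_j)^2>(1-\delta)2^{-K}R\quad\text{for all }\sigma .
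$$
For the decoupled neuron, we replace the sum by an expectation and $R$ by $\bar R_t=\frac12\mathbb E\|\bar\vartheta_t\|_2^2$.

**Proposition 5.** *Let $\eta\le\gamma^3/D$. For every $\delta\in(0,1)$, the decoupled neuron is $\delta$-aligned at some finite time.*

### 5.1 Property of parity datasets

At finite width, Lemma 2 controls $p_t$ only for a bounded time. We therefore need properties that hold for every $p$. Call a neuron *$\sigma$-compatible* if $\beta>0$, $0<\alpha\le2$ and $\|\nu\|_2\le\gamma/\sqrt D$.

**Lemma 3.** *Consider step (6) with any probability vector $p$, and put $H_\sigma=s_\sigma h_p(u_\sigma)$.*

1. *We have $2^{-K}\sum_\sigma H_\sigma=\gamma$.*
2. *A $\sigma$-compatible neuron satisfies $s_\sigma u_\sigma^\top g_p(w)=H_\sigma$, and hence $\beta^+=\beta(1+\epsilon\alpha H_\sigma)$.*
3. *For two $\sigma$-compatible neurons, $M_{ij}=a_ia_j-w_i^\top w_j$ satisfies*
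$$
M_{ij}^+\le M_{ij}+6D\epsilon^2\beta_i\beta_j,\qquad|M_{jj}^+-M_{jj}|\le6D\epsilon^2\beta_j^2 .
$$

**Proposition 6.** *There is $\delta_0>0$, depending only on $d$ and $k$, such that the following holds at every width and for every $0<\eta\le1$. If some iterate is $\delta_0$-aligned, then $R(\theta_t)\to\infty$ and $\bar\gamma(\theta_t)\to\gamma$.*

We sketch how these statements yield Theorem 3. By Lemma 2 and Proposition 5, a wide network becomes aligned in finite time. By parts 1 and 2 of Lemma 3, the geometric mean of the $2^K$ aligned masses then grows at essentially the optimal rate, whatever $p_t$ is. The total mass grows at the rate of the current margin, so a lasting margin deficit is impossible. Part 3 keeps the neurons of each group together, so none of them leaves the region where this argument applies.

**Remark 1.** Convergence to a KKT point would not suffice. Parity is a function of $\sum_{i\in S}x_i$, so $k+1$ neurons can represent it. For $k\ge5$, take a minimizer of (1) at width $k+1$ and pad it with zero neurons. The result is a KKT point, and it is suboptimal by Theorem 1.

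## 6 Conclusion

One dual certificate determines the maximum ReLU margin of sparse parity and all networks that attain it. Its sign structure also yields exact recovery from samples and convergence of gradient descent. Three quantitative questions remain. We have not bounded the width required in Theorem 3. That theorem concerns training on the full cube rather than on a small sample. The upper and lower bounds in Theorem 2 differ by polynomial factors in $k$.

## References

[1] B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. NeurIPS, 2022.

[2] W. Merrill, N. Tsilivis, A. Shukla. A tale of two circuits: Grokking as competition of sparse and dense subnetworks. arXiv:2303.11873.

[3] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[4] Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.

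[5] D. Morwani, B. Edelman, C.-A. Oncescu, R. Zhao, S. Kakade. Feature emergence via margin maximization: Case studies in algebraic tasks. ICLR, 2024.

[6] N. Ardeshir, D. Hsu, C. Sanford. Intrinsic dimensionality and generalization properties of the $\mathcal R$-norm inductive bias. COLT, 2023.

[7] M. Pilanci, T. Ergen. Neural networks are convex regularizers. ICML, 2020.

[8] Y. Wang, M. Pilanci. The convex geometry of backpropagation: Neural network gradient flows converge to extreme points of the dual convex program. arXiv:2110.06488.

[9] C. Wei, J. D. Lee, Q. Liu, T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. NeurIPS, 2019.

[10] M. Telgarsky. Feature selection and low test error in shallow low-rotation ReLU networks. ICLR, 2023.

[11] M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity. ICLR, 2024.

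[12] G. Vardi, O. Shamir, N. Srebro. On margin maximization in linear and ReLU networks. NeurIPS, 2022.

[13] Y. Wang, M. Pilanci. Polynomial-time solutions for ReLU network training: A complexity classification via Max-Cut and zonotopes. arXiv:2311.10972.

[14] L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.

[15] M. Phuong, C. Lampert. The inductive bias of ReLU networks on orthogonally separable data. ICLR, 2021.

[16] K. Lyu, Z. Li, R. Wang, S. Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. NeurIPS, 2021.

[17] K. Hajjar, L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. Electronic Research Archive, 2023.

[18] S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.

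[19] P. Erdős. On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc. 51, 1945.

[20] S. Szarek. On the best constants in the Khinchin inequality. Studia Math. 58, 1976.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Definitions and notions

Unmarked norms are Euclidean norms or operator norms. Since $k\ge2$, we have $\mathbb E_x[y(x)x]=0$. Also, $\chi$ is an even function and $\mathcal X\cup-\mathcal X=\{\pm1\}^D$. Hence, for $z$ uniform on $\{\pm1\}^D$,
$$
h(w)=\tfrac12\mathbb E\big[\chi(z)|w^\top z|\big],\qquad g(w)=\mathbb E_x\big[y(x)\big(\mathbb I(w^\top x>0)-\tfrac12\big)x\big]. \tag{7}
$$
Thus $h$ is $\frac12$-Lipschitz and $h(\tau\odot w)=\chi(\tau)h(w)$. Bessel's inequality gives $\|g\|\le\frac12$. The standard bounds on central binomial coefficients give $1/(3K)\le\gamma\le1/(2\sqrt K)\le1/\sqrt8$.

We use the following published results, in which the $z_i$ are independent uniform signs.

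- **Littlewood–Offord–Erdős [19].** If $|w_1|,\dots,|w_N|\ge b>0$, then $\sum_iw_iz_i$ lies in a given open interval of length $2b$ with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}$.
- **Khinchin's inequality [20].** $\mathbb E|\sum_iw_iz_i|\ge\|w\|/\sqrt2$.
- **Random sign matrices [21, Chapter 4].** For $N\ge N'$, the singular values of a uniform $N\times N'$ sign matrix lie within $C(\sqrt{N'}+t)$ of $\sqrt N$ with probability at least $1-2e^{-t^2}$.
- **Sauer's lemma [21, Chapter 8].** Homogeneous halfspaces in $\mathbb R^D$ induce at most $(en/D)^D$ patterns on $n\ge D$ points.

## Appendix B. Proofs in Section 3

### B.1 Proof of Proposition 1

Averaging the constraints gives
$$
1\le\sum_xp(x)y(x)f_\theta(x)=\sum_ja_jh_p(w_j)\le\Gamma(p)\sum_j|a_j|\|w_j\|\le\Gamma(p)R(\theta).
$$
The stated conditions are the equality cases of these three inequalities. ∎

### B.2 Proof of Proposition 2

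Let $w_1,w_2>0$ and $t\in\mathbb R$. Writing the difference in $z_1$ as an integral of the sign function, and then averaging over $z_2$, gives
$$
\mathbb E\big[z_1z_2\,|w_1z_1+w_2z_2+t|\big]=\frac12\int_{-w_1}^{w_1}\mathbb I(|t+r|<w_2)\,dr. \tag{8}
$$
Take $w_1=w_2=1$ and $t=z_3+\dots+z_K$, which is even. The right side is then $\mathbb I(t=0)$. The event $t=0$ has probability $B$, and on it $z_3\cdots z_K=(-1)^{K/2-1}$. Therefore
$$
\psi_K=(-1)^{K/2-1}B. \tag{9}
$$
By (7), $h(u_\sigma)=\chi(\sigma)\psi_K/(2\sqrt K)=s_\sigma\gamma$. For $x\in\mathcal X$, the substitution $z_i=\sigma_ix_i$ similarly gives
$$
2^{-K}\sum_\sigma s_\sigma(u_\sigma^\top x)_+=\gamma\,y(x). \tag{10}
$$
Finally, $\sum_{i\in T}\sigma_iz_i$ is an even integer. If it vanishes, exactly $K/2$ of its terms are negative, so $\chi(\sigma)\chi(z)=(-1)^{K/2}$. ∎

## Appendix C. Proofs in Section 4

### C.1 Proof of Lemma 1

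If some $w_i$ is zero, the expectation vanishes. Otherwise, after sign changes and a permutation, assume $0<w_1\le w_2\le\dots\le w_N$. Apply (8) with $t=b+\sum_{i\ge3}w_iz_i$. The quantity to be bounded is at most
$$
\frac12\int_{-w_1}^{w_1}\mathbb P\Big(\Big|b+r+\sum_{i\ge3}w_iz_i\Big|<w_2\Big)dr.
$$
All $N-2$ weights in the sum are at least $w_2$. By the Littlewood–Offord–Erdős inequality, the probability is at most $B_N$ for every $r$. ∎

### C.2 Proof of Proposition 3

By sign symmetry, assume $u_i\ge0$ on $T$. A nearest point of $\mathcal U$ is then $u_\sigma$ with $\sigma=(1,\dots,1)$. Put $\Delta=\|u-u_\sigma\|$, and write $u=\beta u_\sigma+v$ with $v\perp u_\sigma$. Thus $\beta=1-\Delta^2/2$.

*Far from $\mathcal U$.* Condition on the coordinates outside $T$ in (7), and apply Lemma 1 with $N=K$. This gives
$$
|h(u)|\le\gamma\sqrt K\min_{i\in T}u_i\le\gamma\beta=\gamma-\gamma\Delta^2/2,
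$$
which proves (5) for $\Delta\ge\gamma/2$.

*Near $\mathcal U$.* Put $\xi=u_\sigma^\top z$ and $\zeta=v^\top z$. For any $\beta>0$ and $v\perp u_\sigma$, we have
$$
|\beta\xi+\zeta|=\beta|\xi|+\operatorname{sign}(\xi)\zeta+\mathbb I(\xi=0)|\zeta|+e(z),
$$
where $\operatorname{sign}(0)=0$ and, by Proposition 2,
$$
0\le e(z)\le2\big(|\zeta|-2\beta/\sqrt K\big)_+\le\sqrt K\zeta^2/(4\beta).
$$
The vector $\mathbb E[\chi(z)\operatorname{sign}(\xi)z]$ vanishes outside $T$ and is constant on $T$, so it is orthogonal to $v$. Since $\chi(z)=-s_\sigma$ when $\xi=0$, we obtain
$$
s_\sigma h(\beta u_\sigma+v)=\beta\gamma-\tfrac12\mathbb E\big[\mathbb I(\xi=0)|\zeta|\big]+\tfrac12\mathbb E[s_\sigma\chi(z)e(z)]. \tag{11}
$$

We have $\mathbb P(\xi=0)=B(K-1)/K\ge B/2$. To sample $z_T$ given $\xi=0$, choose a uniform perfect matching of $T$ and give each pair opposite random signs. Given the matching, $\zeta$ is a sum of independent weighted signs with variance
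$$
W=\sum_{\text{pairs }\{i,j\}}(v_i-v_j)^2+\sum_{i\notin T}v_i^2\le2\|v\|^2 .
$$
Since $\sum_{i\in T}v_i=0$, we have $\mathbb EW=\frac K{K-1}\|v_T\|^2+\|v_{T^c}\|^2\ge\|v\|^2$. These two bounds give $\mathbb E\sqrt W\ge\|v\|/\sqrt2$. Khinchin's inequality then gives $\mathbb E[\,|\zeta|\mid\xi=0]\ge\|v\|/2$. Substituting into (11),
$$
s_\sigma h(u)\le\gamma-\frac B8\|v\|+\frac{\sqrt K}{8\beta}\|v\|^2 .
$$

Suppose $\Delta\le\gamma/2=B/(4\sqrt K)$. Then $\beta\ge\frac12$ and $\Delta/2\le\|v\|\le\Delta$, so $s_\sigma h(u)\le\gamma-B\Delta/32$. Moreover, $B/32=\gamma\sqrt K/16\ge\gamma^2/4$. Finally, $s_\sigma h(u)\ge\gamma-\Delta/2>0$, so $|h(u)|=s_\sigma h(u)$. This proves (5). ∎

### C.3 Proof of Proposition 4

Let $x^{(1)},\dots,x^{(n)}$ be the sample, and let $n_\pi$ count the points with $x_S=\pi$. By Chernoff's bound, all counts are at least $n2^{-k-1}$, except with probability $2^ke^{-n2^{-k}/8}\le\frac14$. Condition on the patterns $x_S^{(i)}$, and assume that this event holds.

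Give a point with pattern $\pi$ the weight $p_i=2^{-k}/n_\pi\le2/n$, adding the weights of repeated points. Under $p$, the pattern $x_S$ is exactly uniform. Hence $h_p(u_\sigma)=h(u_\sigma)$, and the conditional mean of $g_p(w)$ is $g(w)$.

Let $Z=\sup_w\|g_p(w)-g(w)\|$, and let $P$ be the matrix with rows $p_ix^{(i)}$. Symmetrization with independent signs $\varepsilon_i$ gives
$$
\mathbb EZ\le2\,\mathbb E\sup_w\Big\|\sum_i\varepsilon_ip_i\,\mathbb I(w^\top x^{(i)}>0)\,x^{(i)}\Big\|\le4\sqrt{2D\log(5en/D)}\ \mathbb E\|P\| .
$$
The second inequality uses Sauer's lemma and a $\frac12$-net of the unit sphere of size at most $5^D$. For each pattern and net point, the signed sum is subgaussian with parameter at most $\|P\|$.

On the coordinates $S\cup\{0\}$, the second moment matrix of $p$ is the identity. These columns of $P$ therefore form a matrix of norm at most $\sqrt{2/n}$. The remaining columns form a random sign matrix with rows scaled by at most $2/n$. Hence $\mathbb E\|P\|=O(n^{-1/2})$.

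Since $\gamma\ge1/(3K)$, a large enough $C$ ensures $\mathbb EZ\le\gamma^2/32$. By Markov's inequality, $Z\le\gamma^2/8$ with conditional probability at least $\frac34$. Now integrate along the segment to $u$ from its nearest point $u_\sigma$:
$$
|h_p(u)-h(u)|=\Big|\int_0^1(g_p-g)\big(u_\sigma+r(u-u_\sigma)\big)^\top(u-u_\sigma)\,dr\Big|\le Z\operatorname{dist}(u,\mathcal U).
$$
The claim follows from (5). ∎

## Appendix D. Proofs in Section 5

### D.1 Proof of Lemma 2

Let $\Psi_t$ be the update map of the decoupled neuron. On each open cell of the hyperplanes $\{w^\top x=0\}$, $x\in\mathcal X$, it is linear with determinant $1-\bar\epsilon_t^2\|g\|^2>0$. It therefore preserves the existence of a density. On these cells $g=\nabla h$, so $\Psi_t$ commutes with the stated sign changes. The initial law is invariant under them, and the first two claims follow.

Let $F_t(x)=\mathbb E[\bar a_t(\bar w_t^\top x)_+]$. Invariance gives $F_t(\tau\odot x)=\chi(\tau)F_t(x)$. Hence $yF_t$ is constant on $\mathcal X$ and equals its average $Q_t$.

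We prove the last claim by induction. It is trivial at $t=0$. If it holds at time $t$, the law of large numbers and the Cauchy–Schwarz inequality give $f_{\theta_t}(x)\to F_t(x)$ in probability for every $x\in\mathcal X$. Thus $\eta|\ell'(q_t(x))|\to\bar\epsilon_t$. The actual update of a neuron $\vartheta$ therefore differs from $\Psi_t(\vartheta)$ by $o_{\mathbb P}(1)\|\vartheta\|$, uniformly in $\vartheta$.

For $\zeta\in(0,1)$, with $C$ depending only on $D$,
$$
\|\Psi_t(\vartheta)-\Psi_t(\bar\vartheta)\|\le\frac C\zeta\|\vartheta-\bar\vartheta\|+C\|\bar\vartheta\|\,\mathbb I\Big(\min_x|\bar w^\top x|<\zeta\|\bar\vartheta\|\Big).
$$
Indeed, a difference in activation patterns contributes at most $C\|\bar\vartheta\|$. When the indicator is zero, such a difference forces $\zeta\|\bar\vartheta\|\le\sqrt D\|\vartheta-\bar\vartheta\|$.

Apply this bound to $\vartheta=\sqrt m\,\vartheta_{j,t}$ and $\bar\vartheta=\bar\vartheta_{j,t}$, square, and average over $j$. Let $m\to\infty$ and then $\zeta\to0$. The indicator term vanishes because $\bar\vartheta_t$ has a density and a finite second moment. ∎

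### D.2 Proof of Lemma 3

Part 1 follows by multiplying (10) by $p(x)y(x)$ and summing over $x$.

For a compatible neuron, $|\nu^\top x|\le\gamma<2/\sqrt K$. Hence $w^\top x$ has the sign of $u_\sigma^\top x$ whenever the latter is nonzero. This proves part 2.

For part 3, write $g_i=g_p(w_i)$. Expanding (6) gives
$$
M_{ij}^+-M_{ij}=\epsilon\big[a_i(g_j-g_i)^\top w_j+a_j(g_i-g_j)^\top w_i\big]+\epsilon^2\big[h_p(w_i)h_p(w_j)-a_ia_jg_i^\top g_j\big].
$$
Since $\|g_p\|\le\sqrt D$, the second bracket has absolute value at most $6D\beta_i\beta_j$. The first bracket vanishes if $i=j$. In general,
$$
a_i(g_j-g_i)^\top w_j=\sum_xp(x)\,a_iy(x)\,\big(\mathbb I(w_j^\top x>0)-\mathbb I(w_i^\top x>0)\big)\,w_j^\top x .
$$
The product of the last two factors is nonnegative, and it vanishes unless $u_\sigma^\top x=0$. At such points $a_iy(x)<0$ by Proposition 2. So the sum is nonpositive, and the same holds with $i$ and $j$ exchanged. ∎

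### D.3 Proof of Proposition 5

In this proof, $\epsilon_t$ denotes $\bar\epsilon_t\le\eta$. From (6) and $\|g\|\le\frac12$,
$$
\bar R_{t+1}\le\bar R_t+2\epsilon_tQ_t+\epsilon_t^2\bar R_t,\qquad|Q_t|\le\gamma\bar R_t. \tag{12}
$$
If $\sum_t\epsilon_t$ were finite, then $\bar R_t$ and $Q_t$ would be bounded. The steps $\epsilon_t$ would then be bounded away from zero, which is a contradiction. Hence $\sum_t\epsilon_t=\infty$.

*An invariant region.* Fix $\sigma$, and consider the region $\beta>0$, $|\alpha-1|\le\frac12$, $\|\nu\|\le\gamma/\sqrt D$. For a neuron in it, put $G=s_\sigma g(w)-\gamma u_\sigma$. By Lemma 3, $G\perp u_\sigma$, so $\|G\|\le\frac12$. Let
$$
\phi=-G^\top\nu=\gamma-s_\sigma h(u_\sigma+\nu).
$$
The remainder $e$ in (11) vanishes in this region, so $0\le\phi\le\gamma/2$. Step (6) reads
$$
\beta^+=\beta(1+\epsilon\alpha\gamma),\qquad\nu^+=\frac{\nu+\epsilon\alpha G}{1+\epsilon\alpha\gamma},\qquad\alpha^+-1=\frac{(1-\epsilon\gamma)(\alpha-1)-\epsilon\phi}{1+\epsilon\alpha\gamma}.
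$$
Consequently,
$$
\|\nu^+\|^2\le\frac{\|\nu\|^2-\epsilon\phi+\epsilon^2}{1+\epsilon\gamma},\qquad|\alpha^+-1|\le(1-\epsilon\gamma)|\alpha-1|+\epsilon\phi .
$$
Since $\epsilon\le\gamma^3/D$, the region is invariant.

*Growth.* Dropping the denominator, adding the last two inequalities and telescoping gives $\gamma\sum_{i<t}\epsilon_i|\alpha_i-1|\le1+\sum_{i<t}\epsilon_i^2$. Therefore
$$
\log(\beta_t/\beta_0)\ge\sum_{i<t}(\gamma\epsilon_i-2\epsilon_i^2)-1 .
$$
The region has positive initial probability. Hence, for some constant $C_0$,
$$
\log\bar R_t\ge\sum_{i<t}(2\gamma\epsilon_i-4\epsilon_i^2)-C_0\longrightarrow\infty .
$$
Comparison with (12) shows that the partial sums of $\epsilon_t(\gamma-Q_t/\bar R_t-3\epsilon_t)$ are bounded above. Since $\sum_t\epsilon_t=\infty$, there is a subsequence along which $Q_t/\bar R_t\ge\gamma-3\epsilon_t-o(1)$. We have $3\eta\le\gamma/8$, so $Q_t\to\infty$ along it. Thus $\epsilon_t\to0$ and $Q_t/\bar R_t\to\gamma$ along this subsequence.

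*Alignment.* The function $\frac\gamma2\|(a,w)\|^2-ah(w)$ is continuous, nonnegative and 2-homogeneous. By Propositions 2 and 3, it vanishes only on the rays through $(s_\sigma,u_\sigma)$. By compactness of the sphere, the share of $\bar R_t$ outside $\bigcup_\sigma\mathcal C_\sigma(\delta/4)$ tends to zero along the subsequence.

By Lemma 2, all these cones carry equal shares. On $\mathcal C_\sigma(\delta/4)$, we have $\beta^2\ge(1-\delta/2)\cdot\frac12\|(a,w)\|^2$. So the decoupled neuron is $\delta$-aligned at all large times in the subsequence. ∎

### D.4 Proof of Proposition 6

In this proof, $C$ depends only on $d$ and $k$. We first choose a small $\kappa\le\gamma/\sqrt D$, and then choose $\delta_0$ sufficiently small in terms of $\kappa$.

Suppose that $\theta_{t_0}$ is $\delta_0$-aligned. Let $J_\sigma$ be the set of neurons in $\mathcal C_\sigma(\delta_0)$ at time $t_0$. These sets are disjoint and stay fixed from now on. We call their members *core neurons*, and write $\sum'$ for a sum over them. Define
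$$
A_\sigma=\sum_{j\in J_\sigma}\beta_j^2,\qquad\pi_\sigma=\frac{2^KA_\sigma}R,\qquad V=-2^{-K}\sum_\sigma\log\pi_\sigma .
$$
We prove by induction that, at all times $t\ge t_0$,
$$
\beta_j>0,\quad|\alpha_j-1|\le\kappa,\quad\|\nu_j\|\le\kappa\quad\text{for core }j,\qquad\pi_\sigma\ge1-\kappa\quad\text{for all }\sigma. \tag{13}
$$
This holds at $t_0$. Assume that it holds on $[t_0,t]$. All sums over time below run over this interval.

**Step 1: the steps are small.** By (13), $\frac12\|\vartheta_j\|^2\ge(1-\kappa)\beta_j^2$ for core neurons. Hence the other neurons contribute at most $2\kappa R$ to $R$, and $|\pi_\sigma-1|\le C\kappa$. By (10), $\bar\gamma\ge\gamma-C\kappa\ge\gamma/2$. Step (6) gives
$$
0\le R^+-R-2\epsilon\langle p,q\rangle\le D\epsilon^2R. \tag{14}
$$
Thus $R^+\ge(1+\gamma\epsilon)R$, and $R$ stays above $1/\delta_0$. It follows that $\epsilon\le e^{-\gamma R/2}\le R^{-2}$ and $R^+\le2R$. Hence $\epsilon/R\le\frac2\gamma(1/R-1/R^+)$, and
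$$
\sum\epsilon^2R\le\sum\frac\epsilon R\le\frac C{R_{t_0}}\le C\delta_0. \tag{15}
$$

**Step 2: the potential stays small.** For $q\ge0$, we have $\frac12e^{-q}\le|\ell'(q)|\le e^{-q}$. With $q_{\min}=\bar\gamma R$, this gives
$$
\langle p,q\rangle-q_{\min}\le2\sum_x\big(q(x)-q_{\min}\big)e^{-(q(x)-q_{\min})}\le2^d .
$$
So (14) gives $\log(R^+/R)\le2\epsilon\bar\gamma+C\epsilon/R$. Let $E=\sum'\beta_j^2|\alpha_j-1|$. Part 2 of Lemma 3 gives
$$
\log(A_\sigma^+/A_\sigma)\ge2\epsilon H_\sigma-C\epsilon E/R-C\epsilon^2 .
$$
Averaging over $\sigma$ and using part 1,
$$
V^+-V\le-2\epsilon(\gamma-\bar\gamma)+C\epsilon(E+1)/R. \tag{16}
$$

Put $I=\sum'|M_{jj}|$. Since $\beta_j^2(\alpha_j^2-1)=M_{jj}+\beta_j^2\|\nu_j\|^2$, we have $E\le I+\kappa\sum'\beta_j^2\|\nu_j\|$.

For $j\in J_\sigma$, the point of $\mathcal U$ nearest to $w_j/\|w_j\|$ is $u_\sigma$. Also $|a_j|\ge\beta_j/2$ and $\big\|w_j-\|w_j\|u_\sigma\big\|\ge\beta_j\|\nu_j\|$. Proposition 3 therefore gives
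$$
\bar\gamma R\le\sum_ja_jh(w_j)\le\gamma R-\frac{\gamma^2}8{\sum}'\beta_j^2\|\nu_j\| .
$$
Thus $E\le I+C\kappa(\gamma-\bar\gamma)R$. For small $\kappa$, (16) becomes
$$
V^+-V\le-\epsilon(\gamma-\bar\gamma)+C\epsilon(I+1)/R .
$$

At time $t_0$, we have $|M_{ij}|\le4\delta_0\beta_i\beta_j$ within each group. Part 3 of Lemma 3 and (15) then give $I+1\le C\delta_0R_{t_0}$ throughout. Since $V_{t_0}\le2\delta_0$, summing and using (15) again yields
$$
V_{t+1}+\sum\epsilon(\gamma-\bar\gamma)\le C\delta_0. \tag{17}
$$

**Step 3: each group stays together.** Within $J_\sigma$, the ratios $\beta_j^+/\beta_j$ differ by at most $C\kappa\epsilon$. Hence
$$
\log(\beta_j^+/\beta_j)\ge\tfrac12\log(A_\sigma^+/A_\sigma)-C\kappa\epsilon\ge\tfrac12\log(\pi_\sigma^+/\pi_\sigma).
$$
The second inequality uses $\log(R^+/R)\ge\gamma\epsilon/2$ and the smallness of $\kappa$.

We have $|\pi_\sigma-1|\le C\kappa$ up to time $t$, and the last step changes $\beta_j$ by a factor $1+O(\epsilon)$. So $\beta_j(t+1)\ge\frac12\beta_j(t')$ for all $t'\in[t_0,t]$. Summing part 3 of Lemma 3 and using (15), we obtain at time $t+1$, for $i,j\in J_\sigma$,
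$$
\alpha_i\alpha_j-1-\nu_i^\top\nu_j=\frac{M_{ij}}{\beta_i\beta_j}\le C\delta_0,\qquad\big|\alpha_j^2-1-\|\nu_j\|^2\big|\le C\delta_0. \tag{18}
$$

**Step 4: closing the induction.** All quantities in this step are taken at time $t+1$. Since the last step was small, $\beta_j>0$, $|\alpha_j-1|\le\frac12$ and $\|\nu_j\|\le\frac12$ for core neurons. By (18), $R\ge\sum'\beta_j^2(1+\|\nu_j\|^2-C\delta_0)$. Combining this with (17) gives
$$
2^{-K}\sum_\sigma(\pi_\sigma-1-\log\pi_\sigma)+\frac1R{\sum}'\beta_j^2\|\nu_j\|^2\le V+C\delta_0\le C\delta_0 .
$$
Every term on the left is nonnegative. So $|\pi_\sigma-1|\le C\sqrt{\delta_0}$, and each $J_\sigma$ contains a neuron $i$ with $\|\nu_i\|\le C\sqrt{\delta_0}$.

Apply (18) to this $i$ and any $j\in J_\sigma$. It gives $\sqrt{1+\|\nu_j\|^2}\le1+C\sqrt{\delta_0}$. Therefore $\|\nu_j\|\le C\delta_0^{1/4}$ and $|\alpha_j-1|\le C\sqrt{\delta_0}$. For small $\delta_0$, this proves (13) at time $t+1$.

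**Step 5: convergence.** As in D.3, $\sum_t\epsilon_t=\infty$. By Step 1, $R_t\to\infty$ and $\epsilon_t\to0$. Since $V$ is bounded below, (17) gives $\sum_t\epsilon_t(\gamma-\bar\gamma_t)<\infty$. Also, (6) gives $|\bar\gamma_{t+1}-\bar\gamma_t|\le C\epsilon_t$.

Suppose that $\gamma-\bar\gamma_t\ge b>0$ infinitely often. Each such time starts an interval on which the gap is at least $b/2$ and the steps sum to at least $b/(2C)$. This contradicts the convergence of the series. Hence $\bar\gamma_t\to\gamma$. ∎

## Appendix E. Proofs of main results

### E.1 Proof of Theorem 1

By Propositions 2 and 3, the uniform multiplier has $\Gamma=\gamma$, attained exactly on $\mathcal U$. The sign network with $\rho_\sigma=2^{-K}/\gamma$ computes $f^*$. It is feasible and has cost $1/\gamma$. By Proposition 1, it is optimal, and the minimizers are exactly the sign networks with $f_\theta=y$ on $\mathcal X$.

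It remains to solve this equation. A sign network computes
$$
2\sqrt K\,f_\theta(x)=\omega^\top x_T+\sum_\sigma s_\sigma\rho_\sigma|\sigma^\top x_T|. \tag{19}
$$
For $A\subseteq T$, put $\chi_A(z)=\prod_{i\in A}z_i$ and $c_A=\sum_\sigma s_\sigma\rho_\sigma\chi_A(\sigma)$. On the cube, the sum in (19) equals $\sum_{|A|\text{ even}}\psi_{|A|}c_A\chi_A(x)$. Since $s_{-\sigma}=s_\sigma$, Fourier inversion gives
$$
s_\sigma(\rho_\sigma+\rho_{-\sigma})=2^{1-K}\sum_{|A|\text{ even}}c_A\chi_A(\sigma). \tag{20}
$$

No coefficient $\psi_{2j}$ vanishes. Indeed, $\psi_0>0$. For $1\le j\le K/2$, the formula $|t|=\frac2\pi\int_0^\infty(1-\cos rt)r^{-2}dr$ gives
$$
\psi_{2j}=(-1)^{j+1}\frac2\pi\int_0^\infty\frac{\sin^{2j}r\,\cos^{K-2j}r}{r^2}\,dr\ne0,
$$
because $K-2j$ is even.

*Even $k$.* Here $x_T$ ranges over the whole cube. So $f_\theta=y$ holds exactly when $\omega=0$, $c_T=2\sqrt K/\psi_K$, and $c_A=0$ for all other $A$ of even size. By (9) and (20), this is (3). Equation (19) then shows that $f_\theta=f^*$ on $\mathbb R^D$.

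Each of the $2^{k-1}$ antipodal pairs needs a neuron. For $k\ge4$, fix $i\in S$ and put the mass of each pair on its member with $\sigma_i=1$. Then $\omega$ is proportional to $\sum_{\sigma_i=1}\chi(\sigma)\sigma=0$, so $2^{k-1}$ neurons suffice. For $k=2$, the equation $\omega=0$ forces $\rho_\sigma=\rho_{-\sigma}$, so four neurons are needed.

*Odd $k$.* Here $x_0=1$, and the $\chi_A$ with $|A|$ even restrict to distinct characters of $\{\pm1\}^S$. Also $\omega^\top x_T=\omega_0+\sum_{i\in S}\omega_ix_0x_i$. So $f_\theta=y$ holds exactly when
$$
c_\emptyset=-\omega_0/\psi_0,\qquad c_{\{0,i\}}=-\omega_i/\psi_2\ \ (i\in S),\qquad c_T=2\sqrt K/\psi_K,
$$
and the other $c_A$ of even size vanish. By (20), this is (4).

Given a small $\omega$, let $\rho_\sigma$ be half the right side of (4), plus $2^{-K}s_\sigma\omega^\top\sigma$. These masses are positive, satisfy (4), and produce the given $\omega$. Different values of $\omega$ give different values of some $\rho_\sigma+\rho_{-\sigma}$. The predictors then have different gradient jumps across $\{\sigma^\top x_T=0\}$.

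Finally, represent each antipodal pair by its member with $\sigma_0=1$. By (4), the pair has zero mass exactly when a fixed affine function of $\sigma_S$ equals $s_\sigma/\gamma$. An affine function cannot do this at all four vertices of a two-dimensional face, because its alternating sum over the face is zero. The cube $\{\pm1\}^S$ splits into $2^{k-2}$ disjoint faces of this kind. Hence at least $2^{k-2}$ pairs have positive mass. ∎

### E.2 Proof of Corollary 1

We have $B_k=B$. For odd $k$, this is the identity $\binom{k-1}{(k-1)/2}=2\binom{k-2}{(k-3)/2}$. Affine functions are orthogonal to $y$. Conditioning on the irrelevant bits and applying Lemma 1 with $N=k$ gives
$$
1=\mathbb E[yf]\le\frac B2\sum_j|a_j|\min_{i\in S}|w_{j,i}|\le\frac B{2k^{1/r}}\sum_j|a_j|\|w_j\|_r .
$$
The network $f^*$ attains this bound, since its cost is $\gamma^{-1}k^{1/r}/\sqrt K=2k^{1/r}/B$. ∎

### E.3 Proof of Theorem 2

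Split the sample into $\lceil\log_2(1/\delta)\rceil$ disjoint blocks of the size in Proposition 4. With probability at least $1-\delta$, some block satisfies that proposition.

The network $f^*$ is feasible on $\mathcal Z$. By Proposition 1 applied to the good block, the optimal value on $\mathcal Z$ is $1/\gamma$, and every minimizer is a sign network that equals $y$ on the block. A sign network depends on $x\in\mathcal X$ only through $x_S$, and the block contains every pattern. So every minimizer on $\mathcal Z$ is a minimizer on $\mathcal X$. The converse holds because the optimal values agree.

Now suppose that the two sets of minimizers coincide. Minimize $\sum_\sigma\rho_\sigma$ over sign networks subject to the $n$ sample constraints. This is a linear program with value $1/\gamma$. It has a basic optimal solution with at most $n$ nonzero masses. Theorem 1 then forces $n\ge2^{k-2}$.

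If $n\le cd$ for a small constant $c$, the $n$ singular values of the sample matrix are at least $\sqrt d/2\ge\sqrt n$ with probability at least $1-2e^{-cd}$. Some $v$ with $\|v\|\le1$ then satisfies $v^\top x=y(x)$ on $\mathcal Z$. The balanced network $(v^\top x)_+-(-v^\top x)_+$ has cost at most $2<1/\gamma$, so the minimizers differ. ∎

### E.4 Proof of Theorem 3

Take $\delta_0$ from Proposition 6. By Proposition 5, the decoupled neuron is $\delta_0$-aligned at some time $t_0$ that does not depend on $m$. By Lemma 2 and the law of large numbers, $R(\theta_{t_0})\to\bar R_{t_0}$ in probability.

The function $(u_\sigma^\top w)^2\,\mathbb I((a,w)\in\mathcal C_\sigma(\delta_0))$ is 2-homogeneous, nonnegative and lower semicontinuous. It is therefore an increasing limit of bounded Lipschitz functions. By Lemma 2, its sum over the neurons of $\theta_{t_0}$ is at least its decoupled expectation minus $o_{\mathbb P}(1)$.

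The inequalities defining alignment are strict. Hence $\theta_{t_0}$ is $\delta_0$-aligned with probability tending to one, and Proposition 6 gives the two limits.

Every limit point of the bounded sequence $\theta_t/\sqrt{\gamma R(\theta_t)}$ is then feasible for (1) and has cost $1/\gamma$, so it is a minimizer. For even $k$, all minimizers compute $f^*$, which gives the convergence of the predictor. ∎
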